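# The Worst-Case Duality Gap of Deep ReLU Networks Is the Cost of Parallel Stacking

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep networks are known to have zero duality gap once they are split into parallel branches and suitably regularized. In this paper, we keep the standard architecture and ask which regularizers close the gap. One mechanism is evident: several networks can be placed side by side inside a wider one, and the regularizer may charge nothing extra for this. We prove that ReLU networks have no other mechanism. For a class of layerwise regularizers containing all unitarily invariant norms, the worst-case ratio of the primal value to the dual value equals the worst-case cost of such stacking. This holds at every depth $L\ge3$, already for scalar outputs. We evaluate the ratio for unitarily invariant, group and induced norms. The proof rests on a rigidity theorem: every network, after an arbitrarily small extension, labels a finite data set whose bounded interpolants, of any width, must all contain it approximately. As a further consequence, the layers of a minimum weight decay interpolant can have arbitrary and mutually unrelated spectra.

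## 1 Introduction

Convex duality gives lower bounds on non-convex training problems and, when the duality gap vanishes, a description of their global optima. The gap vanishes for sufficiently wide two-layer ReLU networks with weight decay (Pilanci & Ergen, 2020) and for deep linear networks with scalar output (Ergen & Pilanci, 2021).

For deeper models, most positive results concern parallel architectures (Haeffele & Vidal, 2017; Zhang et al., 2019). Wang, Ergen & Pilanci (2023) identified the bi-dual of a standard network as a parallel network, and proved strong duality for parallel networks of any depth. They also computed the gap of standard linear networks with weight decay. Among standard ReLU networks, they treated only three layers and rank-one data.

Less is known about the role of the regularizer. Neyshabur et al. (2015) placed networks side by side to obtain a sufficient condition for a group norm to induce a convex function class. It covers the path norm, whose function spaces are studied by Nakhleh & Nowak (2026). In the other direction, Ongie & Parhi (2026) proved that the unit ball induced by weight decay is non-convex when $L>2$ and there are at least two inputs and two outputs. These results do not decide which regularizers close the gap, or how large the gap is otherwise.

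The difficulty is to bound from below the cost of every interpolant. Identifiability results recover a ReLU network from its function under genericity or architectural assumptions (Phuong & Lampert, 2020; Rolnick & Kording, 2020; Stock & Gribonval, 2023). Here the competing network has arbitrary width and only needs to agree on finitely many points.

### 1.1 Contributions

We prove a converse to the stacking argument. Our results are the following.

- For every admissible regularizer (Definition 1), **the worst-case duality gap equals the worst-case cost of parallel stacking**. The latter involves only the matrix norms.
- For unitarily invariant norms, this quantity is **a product of one explicit constant per layer**. We also determine which group norms and induced norms have zero gap.
- We prove a **rigidity theorem** that holds for finite data, against all widths, and with no genericity assumption.
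- Under weight decay, **every balanced network is nearly optimal for some data set** after a small extension, and the spectra of the exact optima can be prescribed layer by layer.

Table 1 compares the duality results with earlier work.

| Regularizer | Previous work | Worst-case $P/D$ |
|---|---|---|
| Any admissible regularizer | – | stacking cost $\Gamma$ |
| Unitarily invariant norms | Frobenius: non-convex for $K\ge2$ | $\gamma_1\cdots\gamma_L$ |
| Ky Fan $k$-norm on inner layers, Frobenius on outer layers | – | $k^{L-2}$ |
| Group norm $\ell_{p,q}$, $q\le p^*$ | convex for $(1,\infty)$ | $\infty$ for every other pair |
| Induced norms $\ell_{p_{l-1}}\to\ell_{p_l}$ | – | $1$ if $p_1\ge\dots\ge p_{L-1}$, otherwise $\infty$ |

*Table 1: Standard ReLU networks of depth $L\ge3$ and unrestricted width. The last column holds for every number of outputs $K\geq 1$.*

### 1.2 Notations

Write $[n]=\{1,\dots,n\}$ and $(z)_+=\max\{z,0\}$. Inputs, activations and the basis vectors $e_u$ are row vectors. The data and labels are $X\in\mathbb R^{N\times d}$ and $Y\in\mathbb R^{N\times K}$. For a matrix $W$, $\|W\|_1$ is the sum of the absolute values of its entries, and $\sigma(W)$ is its non-increasing sequence of singular values, padded with zeros. The conjugate exponent of $r$ is $r^*$. Layers $1$ and $L$ are *outer*, and the others are *inner*. Throughout, $L\ge3$ and $K\ge1$ are fixed.

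### 1.3 Motivations and Background

A standard network $\theta=(W_1,\dots,W_L)$, with $W_l\in\mathbb R^{m_{l-1}\times m_l}$, $m_0=d$ and $m_L=K$, computes
$$f_\theta(X)=(\cdots((XW_1)_+W_2)_+\cdots W_{L-1})_+W_L .$$
Choose a norm $\|\cdot\|_{(l)}$ for each layer and put $\Omega(\theta)=\prod_l\|W_l\|_{(l)}$. The minimum norm problem over all hidden widths and its Lagrangian dual are
$$P=\inf_\theta\ \Omega(\theta)\quad\text{s.t. } f_\theta(X)=Y, \tag{1}$$
$$D=\sup_\Lambda\ \operatorname{tr}(\Lambda^TY)\quad\text{s.t. }\operatorname{tr}(\Lambda^Tf_\theta(X))\le\Omega(\theta)\ \text{ for all }\theta. \tag{2}$$
By homogeneity and the AM-GM inequality, minimizing $\frac12\sum_l\|W_l\|_{(l)}^2$ instead gives the value $\frac L2P^{2/L}$. For Frobenius norms and $L=3$, the values (1) and (2) are $P_{\rm ReLU}(1)$ and $D_{\rm ReLU}(1)$ in Wang et al. (2023).

A wide standard network contains every parallel network as a block diagonal special case. If the regularizer does not overcharge this special case, there is no gap. But the standard network may also fit the same labels with quite different weights, and linear networks do exactly this: with scalar output, all branches collapse into one. We therefore ask:

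> *Can a standard ReLU network close the duality gap in any way other than by imitating a parallel network?*

The quantitative form of the question is:

> *Can the worst-case gap be read off from the regularizer?*

### 1.4 Organization

Section 2 defines the stacking cost and states the main result. Section 3 presents the rigidity theorem. Section 4 treats unitarily invariant norms, and Section 5 treats group norms and induced norms. The proofs are in the appendices.

## 2 Standard networks and parallel stacks

The *stack* $\theta_1\oplus\dots\oplus\theta_m$ of networks with common input and output dimensions is the standard network with matrices
$$[W_{1,1},\dots,W_{1,m}],\qquad \operatorname{diag}(W_{l,1},\dots,W_{l,m})\ \ (1<l<L),\qquad [W_{L,1};\dots;W_{L,m}],$$
where semicolons denote vertical concatenation. It computes $\sum_jf_{\theta_j}$. The bi-dual description of Wang et al. (2023) extends to arbitrary norms.

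**Proposition 1.** *If (1) is feasible, then $D=\inf\{\sum_j\Omega(\theta_j):\sum_jf_{\theta_j}(X)=Y\}$, where the sums are finite.*

A *rescaling* $\theta^\nu$ has matrices $W_l^\nu=\operatorname{diag}(\nu_{l-1})^{-1}W_l\operatorname{diag}(\nu_l)$, where the vectors $\nu_l$ are positive and $\nu_0,\nu_L$ consist of ones. It computes the same function as $\theta$. Put $\bar\Omega(\theta)=\inf_\nu\Omega(\theta^\nu)$.

A network is *live* if every hidden neuron has a nonzero incoming weight and a nonzero outgoing weight. The *stacking cost* is
$$\Gamma=\sup\frac{\bar\Omega(\theta_1\oplus\dots\oplus\theta_m)}{\Omega(\theta_1)+\dots+\Omega(\theta_m)}, \tag{3}$$
where the supremum is over all $m$, $d$ and live networks $\theta_j$ with $d$ inputs and $K$ outputs.

Our assumption on the norms is that merging neurons does not increase them. Fix exponents $r_1,\dots,r_{L-1}\in[1,\infty)$, and put $r_0=1$ and $r_L=\infty$. A *merging* of a matrix $V$ in layer $l$ is a product $AVB$ such that

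- the rows of $A$ have disjoint supports and $\ell_{r_{l-1}}$ norm at most one;
- the columns of $B$ have disjoint supports and $\ell_{r_l^*}$ norm at most one.

**Definition 1.** The regularizer $\Omega$ is *admissible* if each $\|\cdot\|_{(l)}$ equals one on the $1\times1$ matrix $[1]$ and, for some choice of the exponents, no merging increases it.

Let $|V|_l=\sup\{\|aV\|_{r_l}:\|a\|_{r_{l-1}}\le1\}$. Admissible norms are unchanged by permutations and zero padding, and do not increase when rows or columns are deleted. Merging to a $1\times1$ matrix, and the triangle inequality, give
$$|V|_l\le\|V\|_{(l)}\le\|V\|_1. \tag{4}$$

**Proposition 2.** *The following regularizers are admissible.*

1. *Any unitarily invariant norms, that is, normalized symmetric gauge functions of $\sigma(W)$.*
2. *The norms of $a\mapsto aW_l$ from $\ell_{p_{l-1}}$ to $\ell_{p_l}$, where $p_1,\dots,p_{L-1}<\infty$.*
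3. *The group norm $\|W\|_{p,q}=(\sum_j\|w_j^{\rm col}\|_p^q)^{1/q}$ in every layer, where $q\le p^*$ and $q<\infty$.*

**Theorem 1 (main result).** *For every admissible regularizer,*
$$\sup_{X,Y}\frac PD=\Gamma,$$
*where the supremum is over all finite feasible data sets with $K$ outputs and $Y\ne0$. In particular, strong duality holds for all feasible data if and only if $\Gamma=1$.*

The inequality $P\le\Gamma D$ is the stacking argument of Neyshabur et al. (2015). The content of the theorem is that no rearrangement of the computation improves this constant. The statement fails for linear activation: with Frobenius norms and $K=1$ there is no gap, although $\Gamma=\infty$.

## 3 Rigidity of deep ReLU networks

An *$\varepsilon$-extension* of $\theta$ is a network $\tilde\theta$ with additional inputs and hidden neurons, of the form
$$\tilde W_l=\begin{pmatrix}W_l&0\\C_l&Z_l\end{pmatrix}\ \ (l\le L-2),\qquad \tilde W_{L-1}=\begin{pmatrix}W_{L-1}\\C_{L-1}\end{pmatrix},\qquad \tilde W_L=W_L,$$
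where $\sum_l\|C_l\|_1+\sum_l\|Z_l\|_1\le\varepsilon$.

**Theorem 2.** *Fix the exponents $r_l$, a live network $\theta$, and numbers $R\ge1$ and $\varepsilon>0$. There are an $\varepsilon$-extension $\tilde\theta$ and a finite data matrix $X$ with the following property. Let $V=(V_1,\dots,V_L)$ be a network of any widths with $f_V(X)=f_{\tilde\theta}(X)$ and $|V_l|_l\le R$ for all $l$. Then there are mergings $\hat V_l$ of $V_l$ and a rescaling $\theta^\nu$ such that*
$$\sum_{l=1}^L\|\hat V_l-W_l^\nu\|_1\le\varepsilon .$$

The construction gives each hidden neuron of $\theta$ a private input, which acts as its bias. Suppose first that the private inputs of layer $l$ also enter the competing network at layer $l$. Mixed finite differences in these inputs then isolate single paths of $\theta$. They also sort the neurons of the competitor into disjoint groups, one for each neuron of $\theta$. Merging these groups recovers the weights.

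A standard network, however, sees all inputs at its first layer. It can then move work between layers, as in the identity
$$((x)_++s)_+=(x-(-s)_+)_++(s)_+ .$$
We prevent this by masking the private inputs. Each mask shifts many copies of the data along a moment curve. One layer removes a mask cheaply, but on some copy that layer must act almost linearly on the masked variables. Nesting the masks delays every private input until its intended layer.

Making a layer linear by restricting the inputs is familiar from depth lower bounds (e.g., Safran et al., 2024). Path products are the invariants used by Stock & Gribonval (2023), and our merging step is a normed, approximate form of minimal realization (Kalman, 1963).

## 4 Unitarily invariant regularizers

### 4.1 The duality gap

For the inner layers, define $\gamma_l=\sup_n\|I_n\|_{(l)}$. For the outer layers, define
$$\gamma_1=\sup\frac{\|[A_1,\dots,A_m]\|_{(1)}}{(\sum_j\|A_j\|_{(1)}^2)^{1/2}},\qquad \gamma_L=\sup\frac{\|[B_1;\dots;B_m]\|_{(L)}}{(\sum_j\|B_j\|_{(L)}^2)^{1/2}},$$
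where the $B_j$ have $K$ columns. All these constants lie in $[1,\infty]$.

**Theorem 3.** *For unitarily invariant norms, $\sup_{X,Y}P/D=\gamma_1\gamma_2\cdots\gamma_L$.*

An outer constant equals one for every Schatten-$p$ norm with $p\ge2$, by the triangle inequality in $S_{p/2}$. An inner constant equals one only for the spectral norm. With Frobenius norms on the outer layers, we obtain the following examples.

- The spectral norm on the inner layers gives strong duality at every depth, with no change of architecture.
- The inner norm $\sigma_1+t\sigma_2$, with $0\le t\le1$, gives the worst-case ratio $(1+t)^{L-2}$.
- The Ky Fan norm $\sigma_1+\dots+\sigma_k$ gives $k^{L-2}$.

Linear networks behave differently. With the Schatten-$p$ norm in every layer, Hölder's inequality and a balanced factorization show that a linear map $W$ costs $\|W\|_{S_{p/L}}$. Their gap therefore vanishes once $p\ge L$. For ReLU networks it is unbounded for every finite $p$.

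The Carathéodory argument of Jacot et al. (2022) shows that a finite width suffices in these statements.

**Proposition 3.** *Every interpolant can be replaced by one with hidden widths at most $N(N+1)$, without increasing any singular value of any layer.*

### 4.2 Optimal solutions under weight decay

We now minimize $\|\theta\|=(\sum_l\|W_l\|_F^2)^{1/2}$ over the interpolants. The minimum is attained, by Proposition 3 and compactness. Rescaling one neuron shows that each minimizer is *balanced*: the incoming and outgoing weights of every hidden neuron have equal Euclidean norms. Up to small extensions, this condition is also sufficient for near-optimality on some data set.

**Theorem 4.** *Let $\theta$ be live and balanced, and let $\eta>0$. There is a finite data set such that*

1. *an $\eta$-extension of $\theta$ interpolates it, with norm within $\eta$ of the minimum;*
2. *every minimum norm interpolant $V$ satisfies $\|\sigma(V_l)-\sigma(W_l)\|_2\le\eta$ for all $l$.*

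*Moreover, $\theta$ can be chosen so that $\sigma(W_1),\dots,\sigma(W_L)$ are any prescribed finitely supported, non-increasing, nonnegative sequences of unit $\ell_2$ norm, provided that the last has at most $K$ nonzero entries.*

In the closed-form linear solution of Wang et al. (2023), all layers share one spectrum of rank at most $K$. In contrast, the optimal layers of a scalar-output ReLU network can alternate between nearly rank one and nearly flat spectra of any length. This is consistent with the low-rank results of Timor et al. (2023) and Jacot (2023), in which the depth is large relative to a fixed target. Here the depth is fixed first.

## 5 Group norms and induced norms

For these families, the gap is either absent or unbounded.

**Theorem 5.**

1. *For the induced norms in Proposition 2, strong duality holds for all feasible data if $p_1\ge p_2\ge\dots\ge p_{L-1}$. Otherwise $\sup P/D=\infty$.*
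2. *For the group norm $\ell_{p,q}$, with $1\le p,q\le\infty$, there are three cases. If $q>p^*$, then $P=D=0$ for all feasible data. If $(p,q)=(1,\infty)$, strong duality holds. In every other case, $\sup P/D=\infty$.*

The first two cases of part 2 are due to Neyshabur et al. (2015). The third completes their convexity analysis. Beyond depth two, the only group norm that gives a nontrivial problem with bounded gap is $\ell_{1,\infty}$, which for scalar outputs is the path norm.

## 6 Conclusion

For admissible regularizers, we have shown that the worst-case duality gap of a standard ReLU network is exactly the price of embedding a parallel network in it. The same rigidity theorem shows that weight decay, by itself, imposes no low-rank structure at a fixed depth.

These are worst-case statements. Our data sets are large and involve widely separated scales, and their dimension grows with the network being embedded. We do not determine how quickly the supremum is approached as $N$ or $d$ grows. Zero duality gap also does not by itself give an efficient algorithm. It would be interesting to know whether Theorem 1 has an analogue without the merging assumption, or for convolutional and residual architectures.

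## A Proofs of main results for general regularizers

### A.1 Proof of Proposition 1

The realizable labels form a linear space, on which the stated infimum is a seminorm. A matrix $\Lambda$ is feasible in (2) exactly when the functional $\operatorname{tr}(\Lambda^T\,\cdot)$ is dominated by this seminorm. The Hahn–Banach theorem gives the claim. ∎

### A.2 Proof of Proposition 2

If the rows of $A$ have disjoint supports and $\ell_r$ norm at most one, then $a\mapsto aA$ is a contraction on $\ell_s$ for every $s\ge r$. Dually, if the columns of $B$ have disjoint supports and $\ell_{r^*}$ norm at most one, then $a\mapsto aB$ is a contraction on $\ell_s$ for every $s\le r$. This proves part 1 with $r_l=2$ and part 2 with $r_l=p_l$, for $l\in[L-1]$.

For part 3, take $r_l=q$. The map $a\mapsto aA$ is a contraction on $\ell_{p^*}$, so $A$ does not increase the $\ell_p$ norm of a column. By Hölder's inequality, the $\ell_p$ norm of each column of $WB$ is at most the $\ell_{p,q}$ norm of the columns that it combines. These sets of columns are disjoint. ∎

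### A.3 Proof of Theorem 1

By (4), $\|f_\theta(x)\|_\infty\le\Omega(\theta)\|x\|_1$. Hence $D>0$ when $Y\ne0$.

Suppose that $Y=\sum_jf_{\theta_j}(X)$. Repeatedly delete neurons with no incoming or no outgoing weight, and discard branches that disappear. This preserves the outputs and does not increase the norms, so we may assume that the $\theta_j$ are live. Then $P\le\bar\Omega(\oplus_j\theta_j)\le\Gamma\sum_j\Omega(\theta_j)$. Proposition 1 gives $P\le\Gamma D$.

Conversely, let $\theta=\oplus_j\theta_j$ with live $\theta_j$. The product of the weights along an input-output path is invariant under rescaling and is at most $\Omega$ in modulus. Thus $\bar\Omega(\theta)>0$. Apply Theorem 2 with $R=\max\{1,\bar\Omega(\theta)^{1/L}\}$, and put $Y=f_{\tilde\theta}(X)$.

Let $V$ be an interpolant with $\Omega(V)\le\bar\Omega(\theta)$. We may assume that all its layers have norm $\Omega(V)^{1/L}\le R$. By Theorem 2, admissibility and (4),
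$$\bar\Omega(\theta)\le\prod_l\|W_l^\nu\|_{(l)}\le(\Omega(V)^{1/L}+\varepsilon)^L .$$
Therefore $P^{1/L}\ge\bar\Omega(\theta)^{1/L}-\varepsilon$. In particular, $Y\ne0$ for small $\varepsilon$.

Let $\tilde\theta_j$ be obtained from $\tilde\theta$ by keeping the neurons of branch $j$ and all the additional neurons. The additional neurons receive nothing from the original ones, so $f_{\tilde\theta}=\sum_jf_{\tilde\theta_j}$. Proposition 1 and (4) give
$$D\le\sum_j\prod_l(\|W_{l,j}\|_{(l)}+\varepsilon).$$
Letting $\varepsilon\to0$ shows that $\sup P/D$ is at least the quotient in (3). ∎

### A.4 Proof of Theorem 2

We first state three lemmas, which are proved in Appendix C.

A *path* of $\theta$ is a sequence $\pi=(u_0,\dots,u_l)$ with $u_j\in[m_j]$. Its weight is $w_\pi=\prod_{j=1}^l(W_j)_{u_{j-1}u_j}$.

Let $V$ be a network with $d$ inputs and $K$ outputs. A *grouping* of $V$ consists of diagonal matrices $E_{l,u}$, for $l\in[L-1]$ and $u\in[m_l]$, acting on its $l$-th hidden layer. Their entries lie in $\{0,\pm1\}$, and for each $l$ their supports are disjoint. Define
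$$p_{(u_0,\dots,u_l)}=e_{u_0}V_1E_{1,u_1}\cdots V_lE_{l,u_l}.$$
We say that $V$ *$\tau$-matches* $\theta$ if, for some grouping,
$$|p_\pi V_Le_v^T-w_{(\pi,v)}|\le\tau$$
for every path $\pi$ ending in layer $L-1$ and every $v\in[K]$.

**Lemma 1.** *Given a live $\theta$, $R\geq1$ and $\varepsilon>0$, there is $\tau>0$ such that the following holds. If $V$ $\tau$-matches $\theta$ and $|V_l|_l\le R$ for all $l$, then $\sum_l\|\hat V_l-W_l^\nu\|_1\le\varepsilon$ for some mergings $\hat V_l$ and some rescaling $\nu$.*

For $k\in[L-1]$, a *$k$-driven network* takes inputs $(x,s_1,\dots,s_k)$ and computes
$$a_0=x,\qquad a_l=(a_{l-1}V_l+s_lU_l+b_l)_+,\qquad \Phi=a_{L-1}V_L,$$
where the term $s_lU_l$ is absent for $l>k$. Given $R$ and $R_0$, we call it *bounded* if $|V_l|_l\le R$ and every row of $U_l$ has $\ell_{r_l}$ norm at most $R_0R^l$. The widths and the biases are unrestricted.

The ReLU is coordinatewise $1$-Lipschitz. Hence, on a fixed finite input set, the differences between values of $a_l$ are bounded in $\ell_{r_l}$, uniformly over all bounded driven networks.

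Let $F(x,s_1,\dots,s_{L-1})$, with $s_l\in\mathbb R^{m_l}$, be the output of the driven network with $V_l=W_l$, $U_l=I$ and $b_l=0$.

**Lemma 2.** *Given $\theta$, $R$, $R_0$ and $\tau>0$, there are a finite input set $\mathcal S$ and $\eta>0$ such that the following holds. If a bounded $(L-1)$-driven network satisfies $\|\Phi-F\|_\infty\le\eta$ on $\mathcal S$, then its matrices $V$ $\tau$-match $\theta$.*

**Lemma 3.** *Let $k\in[L-2]$ and $\eta>0$, and let $\mathcal S$ be a finite set of inputs $\omega=(x,s_1,\dots,s_k,y)$ with $y\in\mathbb R^n$. There are $M$ and $g:[M]\to\mathbb R^n$ such that the following holds for every $\rho>0$. Put*
$$\iota_t(\omega)=\big(x,s_1,\dots,s_{k-1},\,(s_k,\ y+g(t),\ \rho t,\ \rho)\big).$$
*For every bounded $k$-driven network $\Phi$, there are $t\in[M]$ and a bounded $(k+1)$-driven network $\Phi'$, with the same matrices $V_1,\dots,V_L$, such that $\|\Phi(\iota_t(\omega))-\Phi'(\omega)\|_\infty\le\eta$ on $\mathcal S$.*

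**The data.** Define $n_{L-1}=m_{L-1}$ and $n_k=m_k+n_{k+1}+2$. Fix
$$\delta=\min\{1,\varepsilon/(8Ln_1^2)\},\qquad R_0=\delta^{-L}.$$
These numbers depend only on $\varepsilon$ and the architecture of $\theta$. Take $\tau$ from Lemma 1, and then take $\mathcal S_{L-1}$ and $\eta$ from Lemma 2. Label $\mathcal S_{L-1}$ by $F$.

For $k=L-2,\dots,1$, apply Lemma 3 to $\mathcal S_{k+1}$ with tolerance $\eta/L$. Choose $\rho$ as in the next paragraph, and put $\mathcal S_k=\bigcup_t\iota_t(\mathcal S_{k+1})$. The map $(t,\omega)\mapsto\iota_t(\omega)$ is injective, and we give $\iota_t(\omega)$ the label of $\omega$. The last blocks $y_k\in\mathbb R^{n_k}$ of the inputs satisfy
$$y_{L-1}=s_{L-1},\qquad y_k=(s_k,\ y',\ \rho t,\ \rho),\qquad y'=y_{k+1}+g(t).$$

**The extension.** At stage $k$, solving a triangular system gives vectors $c_j$ with $g(t)=\sum_{j=0}^{M-1}(t-j)_+c_j$ on $[M]$. Hence
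$$y_{k+1}=(y')_+-(-y')_+-\sum_{j=0}^{M-1}\big(\rho^{-1/2}(\rho t-j\rho)\big)_+\,\rho^{-1/2}c_j .$$
This has the form $y_{k+1}=(y_kG_k)_+H_k$. The weights used in the last sum tend to zero as $\rho\to\infty$. We choose $\rho$ so large that $\|G_k\|_1$ and $\|H_k\|_1$ are at most $2n_{k+1}+1\le2n_1$.

Let $H_0=I_{n_1}$, and let $\Pi_l$ be the coordinate projection with $y_l\Pi_l=s_l$. Define
$$Z_l=\delta H_{l-1}G_l,\qquad C_l=\delta^{L-l+1}H_{l-1}\Pi_l .$$
Since $\|\cdot\|_1$ is submultiplicative, these matrices have total weight at most $8Ln_1^2\delta\le\varepsilon$.

Let the rows of $X$ be $(x,\delta^{-L}y_1)$ for $(x,y_1)\in\mathcal S_1$. By induction, the additional neurons in layer $l$ output $\delta^{l-L}(y_lG_l)_+$, and the original neurons in layer $l$ receive the extra term $s_l$. Thus $\tilde\theta$ reproduces the labels.

**The interpolants.** Let $V$ be as in the theorem, and split $V_1=[V_1^x;V_1^y]$ according to the two blocks of the input. Then $(V_1^x,V_2,\dots,V_L)$, with $U_1=\delta^{-L}V_1^y$, is a bounded $1$-driven network that fits $\mathcal S_1$ exactly.

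Applying Lemma 3 for $k=1,\dots,L-2$ gives a bounded $(L-1)$-driven network with the same matrices, whose error on $\mathcal S_{L-1}$ is at most $\eta$. By Lemma 2, these matrices $\tau$-match $\theta$. Lemma 1 finishes the proof, since a merging of $V_1^x$ is a merging of $V_1$. ∎

## B Proofs of main results for specific norms

For an admissible norm and positive numbers $t_j$, averaging over cyclic shifts and using the AM-GM inequality gives
$$\|\operatorname{diag}(t_1,\dots,t_n)\|\ge\|I_n\|\,(t_1\cdots t_n)^{1/n}. \tag{5}$$
The same bound holds for a row or a column, with the all-ones vector in place of $I_n$.

### B.1 Proof of Theorem 3

By Theorem 1, it suffices to compute $\Gamma$.

**Upper bound.** Let $c_j=\Omega(\theta_j)$. Rescale branch $j$ so that its outer layers have norm $\sqrt{c_j}$ and its inner layers have norm one. Each inner layer of the stack has spectral norm at most one, and hence norm at most $\gamma_l$. The outer layers have norms at most $\gamma_1(\sum_jc_j)^{1/2}$ and $\gamma_L(\sum_jc_j)^{1/2}$. Thus $\Gamma\le\prod_l\gamma_l$.

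**Lower bound.** Fix $0<g<\gamma_1$. We claim that for all large $n$ there are matrices $A_1,\dots,A_n$, with nonzero columns and $\|A_j\|_{(1)}\le1$, and positive probability vectors $\mu_j$, such that
$$\big\|[A_1\operatorname{diag}\nu_1,\dots,A_n\operatorname{diag}\nu_n]\big\|_{(1)}\ge\frac g{\sqrt n}\sum_j\langle\mu_j,\nu_j\rangle \tag{6}$$
for all positive vectors $\nu_j$.

Let $\|\cdot\|_\circ$ be the dual norm of $\|\cdot\|_{(1)}$, which is also unitarily invariant. Take a norming functional for a matrix witnessing $\gamma_1>g$. By Cauchy–Schwarz, this is a matrix $G=[G_1,\dots,G_m]$ with $\|G\|_\circ=1$ and $\sum_k\|G_k\|_\circ^2>g^2$.

Replace each $G_k$ by $h_k=\lfloor n\|G_k\|_\circ^2/g^2\rfloor$ copies of $G_k/\sqrt{h_k}$. For large $n$ there are at least $n$ blocks, and we keep $n$ of them. This does not increase $GG^T$, so $\|G\|_\circ\le1$ still holds. Each block now has dual norm at least $g/\sqrt n$.

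Choose $A_j$ with $\|A_j\|_{(1)}\le1$ and $\langle G_j,A_j\rangle\ge g/\sqrt n$. Delete from both matrices the columns whose inner product is not positive. Let $\mu_j$ be proportional to the remaining column inner products. Pairing with $G$ proves (6).

For $0<g'<\gamma_L$, the transposed argument gives matrices $B_j$ and probability vectors $\mu'_j$ that satisfy the analogue of (6) for rows. Define $\theta_j$ by
$$W_{1,j}=A_j,\qquad W_{l,j}=z_{l-1,j}^Tz_{l,j}\ \ (1<l<L),\qquad W_{L,j}=B_j,$$
where $z_{1,j}=\sqrt{\mu_j}$ and $z_{L-1,j}=\sqrt{\mu_j'}$ entrywise, and the other $z_{l,j}$ are the scalar $1$. Each $\theta_j$ is live, and $\Omega(\theta_j)\le1$.

Consider any rescaling $(\nu_{l,j})$ of the stack. Put
$$t_{1,j}=\langle\mu_j,\nu_{1,j}\rangle,\qquad t_{L-1,j}=\langle\mu_j',1/\nu_{L-1,j}\rangle^{-1},$$
and put $t_{l,j}=\nu_{l,j}$ for the other hidden layers. Let $t_l$ be the geometric mean of the $t_{l,j}$ over $j$.

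By Jensen's inequality, the rescaled $j$-th block of inner layer $l$ has singular value at least $t_{l,j}/t_{l-1,j}$. By (5) and (6), the norms of the rescaled layers are at least
$$g\sqrt n\,t_1,\qquad \|I_n\|_{(l)}\,t_l/t_{l-1}\ \ (1<l<L),\qquad g'\sqrt n/t_{L-1}.$$
Multiplying them and dividing by $n$ gives $\Gamma\ge gg'\prod_{l=2}^{L-1}\|I_n\|_{(l)}$. Let $n\to\infty$, and then let $g\uparrow\gamma_1$ and $g'\uparrow\gamma_L$. ∎

### B.2 Proof of Proposition 3

Treat the hidden layers in increasing order. Let $A_l$ be the activation matrix of layer $l$, with $A_0=X$. Project the columns $w_i$ of $W_l$ onto the row space of $A_{l-1}$. This leaves the columns $a_i$ of $A_l$ unchanged.

The pairs $(w_iw_i^T,a_ia_i^T)$ lie in a space of dimension at most $N(N+1)$. By the conic Carathéodory theorem, their sum is a nonnegative combination of at most $N(N+1)$ of them. Keep those neurons and multiply their incoming weights by the square roots of the coefficients. This preserves $W_lW_l^T$.

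The new activations satisfy $A_l'A_l'^T=A_lA_l^T$, so $A_l=A_l'Q$ for a contraction $Q$. Replace $W_{l+1}$ by $QW_{l+1}$. No step increases a singular value. ∎

### B.3 Proof of Theorem 4

Write $\nu_u=e^{t_u}$, with $t_u=0$ at the inputs and outputs. The function
$$\|\theta^\nu\|^2=\sum_{\text{edges }uv}W_{uv}^2e^{2(t_v-t_u)}$$
is convex in $t$. Its gradient vanishes at $t=0$ because $\theta$ is balanced. Its Hessian there is the form $4\sum W_{uv}^2(t_v-t_u)^2$, which is positive definite because $\theta$ is live. Hence $\|\theta^\nu\|\ge\|\theta\|$, and $\|\theta^\nu\|\to\|\theta\|$ forces $t\to0$.

Apply Theorem 2 with hidden exponents $r_l=2$, with $R=\|\theta\|+1$ and with $\varepsilon\le1$. A minimum norm interpolant $V$ has $\|V\|\le\|\tilde\theta\|\le R$. Its mergings satisfy $\sigma(\hat V_l)\le\sigma(V_l)$ entrywise. Thus
$$\|\theta\|\le\|\theta^\nu\|\le\|\hat V\|+\varepsilon\le\|V\|+\varepsilon\le\|\tilde\theta\|+\varepsilon\le\|\theta\|+2\varepsilon .$$
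This proves part 1 when $2\varepsilon\le\eta$. As $\varepsilon\to0$, it also gives $\hat V\to\theta$ and
$$\sum_l\|\sigma(V_l)-\sigma(\hat V_l)\|_2^2\le\|V\|^2-\|\hat V\|^2\to0,$$
uniformly over the minimizers. Part 2 follows.

For the last assertion, let $n$ be a large power of two, and let $H$ be an orthogonal $n\times n$ matrix with entries $\pm n^{-1/2}$. Put the prescribed spectra on the diagonals of $\Sigma_1,\dots,\Sigma_{L-1}\in\mathbb R^{n\times n}$ and $\Sigma_L\in\mathbb R^{n\times K}$. Take
$$W_1=\Sigma_1H^T,\qquad W_l=H\Sigma_lH^T\ \ (1<l<L),\qquad W_L=H\Sigma_L .$$
Every hidden neuron has incoming and outgoing norm $n^{-1/2}$, so this network is live and balanced. ∎

### B.4 Proof of Theorem 5

Stack $n$ copies of a single input-output path with unit weights. By (5),
$$\Gamma\ge\frac1n\,\|\mathbf 1_{1\times n}\|_{(1)}\prod_{l=2}^{L-1}\|I_n\|_{(l)}\ \|\mathbf 1_{n\times1}\|_{(L)}. \tag{7}$$

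**Induced norms.** Put $\alpha_1=1/p_1$, $\alpha_L=1-1/p_{L-1}$, and $\alpha_l=1/p_l-1/p_{l-1}$ for the inner layers. Then $\sum_l\alpha_l=1$, and the $l$-th norm in (7) equals $n^{(\alpha_l)_+}$. If some $\alpha_l$ is negative, the right side of (7) is unbounded, and Theorem 1 applies.

Otherwise, let $c_j=\Omega(\theta_j)$, where by homogeneity we may assume that $\sum_jc_j=1$. Rescale branch $j$ so that its $l$-th layer has norm $c_j^{\alpha_l}$. Hölder's inequality shows that every layer of the stack has norm at most one. Hence $\Gamma=1$.

**Group norms.** Replace every neuron of one hidden layer by $n$ copies and divide their outgoing weights by $n$. This preserves the function and multiplies $\Omega$ by $n^{1/q-1/p^*}$. Thus $P=D=0$ if $q>p^*$.

If $(p,q)=(1,\infty)$, normalize the first $L-1$ layers of each branch. The stack then has cost at most $\sum_j\Omega(\theta_j)$, so $P=D$ by Proposition 1.

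In the remaining cases the norm is admissible. The right side of (7) is $n^{(L-1)/q-1/p^*}\ge n^{(L-2)/q}$, which is unbounded. ∎

## C Proofs of auxiliary results

### C.1 Proof of Lemma 1

Take networks $V^n$ with $|V_l^n|_l\le R$ that $\tau_n$-match $\theta$, where $\tau_n\to0$. It suffices to show that, along a subsequence, suitable mergings converge to a rescaling of $\theta$.

Fix a neuron $u$ in hidden layer $l$ of $\theta$. For vectors $c$ indexed by the paths ending at $u$, define
$$\psi_u^n(c)=\Big\|\sum_\pi c_\pi p_\pi^n\Big\|_{r_l},\qquad w_u(c)=\sum_\pi c_\pi w_\pi .$$
The seminorms $\psi_u^n$ are bounded by $R^L\|c\|_1$ on a fixed finite-dimensional space. After passing to a subsequence, there are seminorms $\psi_u$ and numbers $\delta_n\to0$ with $|\psi_u^n(c)-\psi_u(c)|\le\delta_n\|c\|_1$ for all $u$ and $c$.

Since $\theta$ is live, $w_u\ne0$, and some continuation from $u$ to an output has weight $w'\ne0$. Following this continuation through the grouping of $V^n$ defines a linear functional of norm at most $R^L$. It sends $p_\pi^n$ to within $\tau_n$ of $w_\pi w'$. In the limit,
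$$|w'|\,|w_u(c)|\le R^L\psi_u(c).$$
Thus $w_u$ is a nonzero functional on the finite-dimensional normed quotient defined by $\psi_u$. Let $1/\nu_u$ be its norm, and choose $c_u$ with $\psi_u(c_u)=1$ and $w_u(c_u)=1/\nu_u$.

The compact convex set
$$\{(p_\pi^nb)_\pi:\|b\|_{r_l^*}\le1\}+\{z:\|z\|_\infty\le\delta_n\}$$
has support function $\psi_u^n(c)+\delta_n\|c\|_1\ge\nu_uw_u(c)$. It therefore contains $(\nu_uw_\pi)_\pi$. So there are columns $b_u^n$ with $\|b_u^n\|_{r_l^*}\le1$ and
$$p_\pi^nb_u^n\to\nu_uw_\pi\quad\text{for every path }\pi\text{ ending at }u. \tag{8}$$

For large $n$, let row $u$ of $A_l^n$ be $\sum_\pi c_{u,\pi}p_\pi^n/\psi_u^n(c_u)$, and let column $u$ of $B_l^n$ be $E_{l,u}^nb_u^n$. Both are supported in the support of $E_{l,u}^n$. With $A_0^n=I$ and $B_L^n=I$, the products $A_{l-1}^nV_l^nB_l^n$ are mergings.

For an inner layer, (8) gives
$$(A_{l-1}^nV_l^nB_l^n)_{uv}=\frac{\sum_\pi c_{u,\pi}\,p^n_{(\pi,v)}b_v^n}{\psi_u^n(c_u)}\longrightarrow\nu_v(W_l)_{uv}\,w_u(c_u)=\frac{\nu_v}{\nu_u}(W_l)_{uv}.$$
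For $l=1$, the same limit with $\nu_u=1$ is (8). For $l=L$, it follows with $\nu_v=1$ from the matching condition. ∎

### C.2 Proof of Lemma 2

**One neuron.** For $u\in[m]$ and $\lambda>1$, put
$$s_u^\pm(\lambda)=\pm\lambda e_u+\sum_{v\ne u}\lambda^{v+1}e_v .$$
Let $Q\ge2m+2$. Fix a column $\alpha\in\mathbb R^m$ and numbers $b\in\mathbb R$ and $\beta\ge0$. Define
$$h_u(z)=(z+b+s_u^+(\lambda)\alpha)_+-(z+b+s_u^-(\lambda)\alpha)_+ .$$
We claim that the following holds with $\lambda=Q^t$ for all but at most $(2m+2)^2$ positive integers $t$. There is $\kappa\in\{0,\pm1\}^m$, with at most one nonzero entry, such that
$$|h_u(z)-h_u(0)-\kappa_uz|\le4\beta/Q\qquad(u\in[m],\ |z|\le\beta). \tag{9}$$

Consider the $2m+2$ monomials $\beta$, $|b|$, $|\alpha_v|\lambda$ and $|\alpha_v|\lambda^{v+1}$. The ratio of two nonzero monomials of different degrees lies in $(1/Q,Q)$ for at most two values of $t$. We call all such values exceptional and discard them.

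Fix $u$. Put $c=|\alpha_u|\lambda$ and $o=b+\sum_{v\ne u}\alpha_v\lambda^{v+1}$, so that
$$h_u(z)=\operatorname{sign}(\alpha_u)\big[(z+o+c)_+-(z+o-c)_+\big].$$
If $c\le\beta/Q$, then $|h_u|\le2\beta/Q$, and we take $\kappa_u=0$. Otherwise $c>0$ and $c\ge Q\beta$. Let $\mu$ be the largest modulus among the $m$ terms of $o$. Their degrees are distinct and differ from one, so there are two cases.

- If $\mu\ge Qc$, then $|o|\ge\mu/2\ge c+\beta$. The function $h_u$ is constant on $[-\beta,\beta]$, and we take $\kappa_u=0$.
- If $\mu\le c/Q$, then $|z+o|\le(m+1)c/Q\le c$. The function $h_u$ is affine on $[-\beta,\beta]$, with slope $\kappa_u=\operatorname{sign}(\alpha_u)$.

The last case implies $|\alpha_v|<|\alpha_u|$ for all $v\ne u$, so it occurs for at most one $u$. This proves the claim.

**One layer.** Set $\eta=\tau/(L(2R)^L)$ and $S_0=\{0,e_1,\dots,e_d\}$. Suppose that $S_0,\dots,S_{l-1}$ have been chosen. Let $\omega$ range over their product, and fix a base point $\omega_0$ in it. For a bounded driven network, put
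$$z(\omega)=(a_{l-1}(\omega)-a_{l-1}(\omega_0))V_l,\qquad \beta_i=\max_\omega|z_i(\omega)| .$$
Then $\|\beta\|_{r_l}\le\sum_\omega\|z(\omega)\|_{r_l}\le c_0$, where $c_0$ does not depend on the network.

Choose $Q\ge2m_l+2$ and $M$ so large that
$$4c_0/Q+c_0\big((2m_l+2)^2/M\big)^{1/r_l}\le\eta .$$
We also require $Q\ge\|a_{l-1}(\omega)W_l\|_\infty$ for all $\omega$ in the network defining $F$. Put
$$S_l=\{s_u^\pm(Q^t):u\in[m_l],\ t\in[M]\}.$$

Neuron $i$ of a bounded network has pre-activation $z_i(\omega)+b_i'+s_l\alpha_i$, where $b_i'$ is a constant and $\alpha_i$ is column $i$ of $U_l$. Apply the claim to each neuron. By averaging, there is $t\in[M]$ such that the neurons for which $t$ is exceptional satisfy
$$\sum_i\beta_i^{r_l}\le(2m_l+2)^2c_0^{r_l}/M .$$
For these neurons take $\kappa=0$. The left side of (9) is then at most $\beta_i$, because $h_u$ is $1$-Lipschitz.

Let the diagonal of $E_{l,u}$ list the numbers $\kappa_u$ of all the neurons. These matrices have disjoint supports. Let $\Delta_{l,u}$ denote the difference between evaluation at $s_l=s_u^+(Q^t)$ and at $s_l=s_u^-(Q^t)$. We have shown that
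$$\Delta_{l,u}a_l(\omega)=a_{l-1}(\omega)V_lE_{l,u}+\text{constant}+\operatorname{err}(\omega),\qquad\|\operatorname{err}(\omega)\|_{r_l}\le\eta . \tag{10}$$
In the network defining $F$, the choice of $Q$ gives the exact identity
$$\Delta_{l,u}a_l(\omega)=a_{l-1}(\omega)W_le_u^Te_u+Q^te_u . \tag{11}$$

**All layers.** Let $\mathcal S=S_0\times\dots\times S_{L-1}$, and let $\Delta_{0,u}$ be the difference between $x=e_u$ and $x=0$. For a path $\pi=(u_0,\dots,u_l)$, put $\Delta_\pi=\Delta_{0,u_0}\cdots\Delta_{l,u_l}$.

The first $l$ differences remove the constant in (10) and multiply the error bound by at most $2^l$. By induction,
$$\|\Delta_\pi a_l-p_\pi\|_{r_l}\le l(2R)^l\eta .$$
If $\pi$ ends in layer $L-1$, then (11) gives $(\Delta_\pi F)_v=w_{(\pi,v)}$. Also $\|\Delta_\pi\Phi-\Delta_\pi F\|_\infty\le2^L\eta$. Hence
$$|p_\pi V_Le_v^T-w_{(\pi,v)}|\le R(L-1)(2R)^{L-1}\eta+2^L\eta\le\tau .\qquad∎$$

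### C.3 Proof of Lemma 3

Take $g(t)=\lambda(t^2,\dots,t^{n+1})$, where $M\ge n+2$ and $\lambda>0$ will be chosen below. Put $r=r_k$ and $T=1+\max_{\mathcal S}\|y\|_\infty$.

Consider a bounded $k$-driven network. Let $U$ consist of the $n$ rows of $U_k$ that multiply $y+g(t)$, and let $\alpha_i$ be its columns. At the input $\iota_t(\omega)$, neuron $i$ of layer $k$ has pre-activation
$$z_i(\omega)+y\alpha_i+o_i(t),\qquad o_i(t)=g(t)\alpha_i+b_i't+b_i'' .$$
Here $z(\omega)$ is the contribution of $a_{k-1}$ and $s_k$, minus its value at a base point of $\mathcal S$. It depends on neither $y$ nor $t$.

Put $\beta_i=\max_{\mathcal S}|z_i|$ and $\chi_i=T\|\alpha_i\|_1$, so that $|y\alpha_i|\le\chi_i$. Boundedness gives $\|\beta+\chi\|_r\le c_0$, where $c_0$ is independent of the network and of $M$, $\lambda$ and $\rho$.

Vandermonde matrices are invertible. Hence there is $c=c(M,n)>0$ such that, on any $n+2$ points of $[M]$, a polynomial of degree at most $n+1$ attains a modulus of at least $c$ times the $\ell_1$ norm of its coefficients. Therefore
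$$|o_i(t)|\ge c\lambda\chi_i/T \tag{12}$$
for all but at most $n+1$ values of $t$. By averaging, there is $t\in[M]$ such that the neurons violating (12) satisfy $\sum_i\chi_i^r\le(n+1)c_0^r/M$. Fix this $t$.

Let $J$ be diagonal, with $J_{ii}=1$ if $o_i(t)\ge\beta_i+\chi_i$ and $J_{ii}=0$ otherwise. Define
$$a_k'(\omega)=(z(\omega)+o(t))_+,\qquad \operatorname{err}(\omega)=a_k(\iota_t(\omega))-a_k'(\omega)-yUJ .$$
If $|o_i(t)|\ge\beta_i+\chi_i$, the two pre-activations lie on the same side of zero, and $\operatorname{err}_i=0$. Otherwise $|\operatorname{err}_i|\le\chi_i$, and if (12) also holds, then $\chi_i\le T(\beta_i+\chi_i)/(c\lambda)$. It follows that
$$\|\operatorname{err}(\omega)\|_r\le c_0\Big(\frac{n+1}M\Big)^{1/r}+\frac{c_0T}{c\lambda}.$$
Choose first $M$ and then $\lambda$ so that the right side is at most $\eta R^{-L}$. These choices are independent of the network and of $\rho$.

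Define $\Phi'$ by keeping the first $k-1$ layers and using $a_k'$ as layer $k$. This layer has the same $V_k$, the same weights on $s_k$, and a new bias. Feed $y$ into layer $k+1$ through $U_{k+1}=UJV_{k+1}$, and keep all the remaining parameters.

The rows of $U_{k+1}$ have $\ell_{r_{k+1}}$ norm at most $R_0R^{k+1}$, so $\Phi'$ is bounded. The pre-activations of the two networks in layer $k+1$ differ by $\operatorname{err}(\omega)V_{k+1}$. Their outputs therefore differ by at most $R^{L-k}\|\operatorname{err}(\omega)\|_r\le\eta$. ∎
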